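# Resolving Memory Below the Sampling Step in Generalised Langevin Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how coarsely a quasi-Markovian generalised Langevin equation can be sampled before its memory kernel is lost. The particle is one-dimensional, in equilibrium, and confined by a possibly non-linear force. The kernel is a sum of exponentials. A known number $L$ of its memory times, $\tau_1>\dots>\tau_L$, keep fixed ratios and are much shorter than the sampling step $\Delta_n$. For $L\ge2$, under the design condition $n\Delta_n^2\to0$, these modes can be resolved from $n$ positions if and only if
$$n\gg(\Delta_n/\tau_1)^6\exp\Big(\frac{4\Delta_n}{\tau_1}+\dots+\frac{4\Delta_n}{\tau_{L-2}}+\frac{2\Delta_n}{\tau_{L-1}}\Big).$$
We also find the threshold for each parameter of these modes. One contrast estimator attains all the thresholds without using the potential. Above the last threshold it is asymptotically normal, and its variance meets a local minimax bound. Resolving $L\ge2$ modes from momenta takes exponentially more observations than from positions. For a single fast mode, the resolution limit from positions is $\tau_1\asymp\Delta_nn^{-1/4}$.

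## 1. Introduction

High-frequency inference for degenerate Stochastic Differential Equations (SDEs) is usually built on an Itô–Taylor expansion over one observation interval. Such an expansion needs the interval to be short compared with every relaxation time of the model. For equations with memory, the shortest relaxation times belong to hidden components and are among the quantities to be estimated. We ask how much of this requirement comes from the method and how much from the data.

### 1.1 Class of Diffusion Models

We consider a particle with position $q$ and momentum $p$, at unit mass and temperature, following the Quasi-Markovian Generalised Langevin Equation
$$
\begin{aligned}
dq_t&=p_t\,dt;\\
dp_t&=\Big(-U'(q_t)+\sum_{l=1}^{L'}s_{l,t}\Big)dt;\\
ds_{l,t}&=-\frac{s_{l,t}+c_lp_t}{\tau_l}\,dt+\frac{\sqrt{2c_l}}{\tau_l}\,dB_{l,t},\qquad1\le l\le L'.
\end{aligned}\tag{QGLE}
$$
The $B_l$ are independent Brownian motions, and the memory kernel is the Prony series $K(t)=\sum_l(c_l/\tau_l)e^{-t/\tau_l}$. Noise reaches $q$ only after two integrations. The model therefore lies in the highly degenerate class (Hypo-II) of Iguchi, Beskos and Graham (2024).

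Observations are made at times $t_i=i\Delta_n$. The first $L\le L'$ modes are *fast*:
$$
\tau_l=\frac{\Delta_n}{\kappa_nu_l},\qquad0<u_1<\dots<u_L,\qquad\kappa_n\to\infty.\tag{1}
$$
The given sequence $\kappa_n$ sets their common scale, and the unknown parameter is
$$\theta=(\theta_1,\dots,\theta_{2L})=(u_1,c_1,\dots,u_L,c_L).$$
Any remaining modes are *slow*, meaning that their parameters do not depend on $n$.

### 1.2 A Motivating Experiment

For class (Hypo-II), Iguchi et al. (2024) introduced a locally Gaussian scheme. They proved that its contrast estimator is asymptotically normal under complete observations, when $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$. Their parameters are fixed, so $\Delta_n/\tau_l\to0$.

In an experiment motivated by protein folding, they fitted (QGLE) to positions alone. The shortest memory time was $7\Delta_n$. Its estimate had a bias of about $5\%$, which disappeared with a smaller step.

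When the step cannot be reduced, one would like to know what *any* method can achieve. In regime (1) the locally Gaussian scheme no longer approximates the model. It gives $q$ a one-step variance of order $\kappa_n^2\Delta_n^3$, whereas the second differences of $q$ have variance of order $\Delta_n^3$. We show that the fast modes can still be recovered, and we identify where recovery becomes impossible.

### 1.3 Related Works and Objectives

We treat two partial observation regimes, indexed by the number $r$ of integrations between the force and the data $X_0,\dots,X_{n+r-1}$:

1. *Momentum observations* ($r=1$), where $X_i=p_{t_i}$.
2. *Position observations* ($r=2$), where $X_i=q_{t_i}$.

Iguchi and Beskos (2023) weakened the design condition for (Hypo-II) to $n\Delta_n^k\to0$ for any $k\ge2$. Their theory also has complete observations and fixed memory times. Lang and Lu (2024) estimate memory kernels through correlation functions. Pavliotis, Reich and Zanoni (2023) let the correlation time of the noise vanish, but estimate the drift of the limiting equation. Closest to our question, Tepper, Dalton and Netz (2024) give numerical evidence that matching sampled correlation functions can recover a kernel when the step exceeds its memory times. We are not aware of an earlier threshold or efficiency bound for that regime.

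Exponential costs of coarse sampling occur elsewhere, for instance in testing for irreversibility (Aznagulov, 2026). The conditioning of real exponential fitting under structured perturbations is analysed by Katz, Batenkov and Giordano (2025).

Several of our tools are borrowed. The moving-average structure of differenced integrated diffusions is well known (Gloter, 2000; Ferretti et al., 2020). So is the comparison of a diffusion with a frozen-drift scheme through Girsanov's theorem (Genon-Catalot and Larédo, 2014). Our Hankel ratios are those of the quotient-difference algorithm (Rutishauser, 1954), and our least favourable curve is a version of the Prony curves of Goldman, Salman and Yomdin (2018).

Under conditions (C1)–(C3) below, we prove the following.

- (i) For $L\ge2$, each coordinate of $\theta$ has a necessary and sufficient sample size. The coordinates become resolvable in the order $u_1,c_1,u_2,c_2,\dots$, and the last $r+2$ arrive together.
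- (ii) One contrast estimator attains all these thresholds. Above the last one it is asymptotically normal and efficient, with an explicit covariance of rank one.
- (iii) For $L=1$ the threshold is $n\gg\kappa_n^{2r}$. For every $L$, if $n\ll\kappa_n^{2r}$, the fast modes cannot be distinguished from instantaneous friction and white noise.

Table 1 summarises the thresholds. The fastest mode never enters the exponent. For recovering all of $\theta$, momenta are preferable when $L=1$, while positions are exponentially cheaper when $L\ge2$.

**Table 1.** All of $\theta$ is resolvable if and only if $n$ divided by the entry tends to infinity. Here $\lambda_l=\Delta_n/\tau_l$.

| Fast modes | Positions | Momenta |
|---|---|---|
| $L=1$ | $\kappa_n^4$ | $\kappa_n^2$ |
| $L=2$ | $\kappa_n^6e^{2\lambda_1}$ | $\kappa_n^2e^{4\lambda_1}$ |
| $L\ge3$ | $\kappa_n^6e^{4(\lambda_1+\dots+\lambda_{L-2})+2\lambda_{L-1}}$ | $\kappa_n^2e^{4(\lambda_1+\dots+\lambda_{L-1})}$ |

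Section 2 gives the conditions. Section 3 compares the data with an explicit Gaussian sequence. Section 4 states the main results and a case study, and Section 5 concludes. The proofs are in the Appendix.

**Notation.** We often write $\Delta,\kappa$ for $\Delta_n,\kappa_n$. We set
$$\lambda_l=\kappa u_l,\qquad z_l=e^{-\lambda_l},\qquad m_j=\sum_{l\le L}c_lu_l^{-j},\qquad\gamma=m_0.$$
The law of the data is $P_{n,\theta}$, and a dagger denotes evaluation at the true parameter $\theta^\dagger$. We write $|\cdot|$ for the maximum norm, TV for total variation distance (with values in $[0,1]$), and KL for relative entropy. The relation $a_n\gg a_n'$ means $a_n/a_n'\to\infty$.

## 2. Short-Memory SDEs

### 2.1 Conditions

**(C1)** The potential $U$ is $C^2$, $U''$ has polynomial growth, and $\liminf_{|q|\to\infty}U(q)/|q|>0$. The initial state has density proportional to
$$\exp\Big(-U(q)-\frac{p^2}2-\sum_{l\le L'}\frac{\tau_ls_l^2}{2c_l}\Big).$$

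**(C2)** The number $L$ is known. The parameter space $\Theta$ is a compact convex subset of $\{0<u_1<\dots<u_L;\ c_1,\dots,c_L>0\}$, with $\theta^\dagger$ in its interior. The potential and the slow modes depend on neither $n$ nor $\theta$.

**(C3)** As $n\to\infty$, we have $\kappa_n\to\infty$ and $n\Delta_n^2\to0$.

Under (C1) the solution does not explode and is stationary, because the Gibbs law is invariant (see Pavliotis, 2014, Chapter 8). Quartic double wells are covered. We do not need $n\Delta_n\to\infty$. Our lower bounds hold when $U$ and the slow modes are known, and our estimator uses neither.

### 2.2 Resolvable Parameters

A constant estimator is consistent at one parameter value, so an impossibility statement must also involve other values.

**Definition.** The coordinate $\theta_k$ is *resolvable at $\theta^\dagger$* if, for every $\delta>0$, there are tests $\phi_n$ based on the data such that
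$$\mathbb E_{\theta^\dagger}[\phi_n]+\sup_{\theta\in\Theta:\,|\theta_k-\theta_k^\dagger|\ge\delta}\mathbb E_\theta[1-\phi_n]\to0.$$

If $\theta_k$ is not resolvable, no estimator of it is uniformly consistent on $\Theta$.

## 3. Gaussian Approximation of the Sampled SDE

### 3.1 Differenced Observations

Solving the last line of (QGLE) gives $s_l=\eta_l-c_l\bar p_l$, where
$$
\bar p_{l,t}=\frac1{\tau_l}\int_0^te^{-(t-t')/\tau_l}p_{t'}\,dt',\qquad\tau_l\,d\eta_{l,t}=-\eta_{l,t}\,dt+\sqrt{2c_l}\,dB_{l,t},\quad\eta_{l,0}=s_{l,0}.
$$
The $\eta_l$ are stationary Ornstein–Uhlenbeck processes, independent of each other and of $(q_0,p_0)$. Hence
$$
\dot p=F+\xi+\eta,\qquad F=-U'(q)-\sum_{l\le L'}c_l\bar p_l,\qquad\xi=\sum_{l>L}\eta_l,\qquad\eta=\sum_{l\le L}\eta_l.\tag{2}
$$

Let $\nabla$ be the forward difference, $S_1=\mathbf 1_{[0,1]}$ and $S_2(t)=(1-|t-1|)_+$. For $0\le i<n$ put
$$
Y_i=\frac{\nabla^rX_i}{\Delta^{r-1/2}}=\frac1{\sqrt\Delta}\int S_r\Big(\frac t\Delta-i\Big)\dot p_t\,dt,\qquad\zeta_i=\frac1{\sqrt\Delta}\int S_r\Big(\frac t\Delta-i\Big)\eta_t\,dt.\tag{3}
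$$
The sequence $\zeta$ is stationary and Gaussian. We denote its law by $Q_{n,\theta}$, its autocovariance by $R_\theta(k)$, and its spectral density by $f_\theta(\omega)=\sum_{k\in\mathbb Z}R_\theta(k)e^{\mathrm ik\omega}$.

**Proposition 1.** *Let $x=2-2\cos\omega$ and $\Pi_l(\omega)=\sum_{k\in\mathbb Z}z_l^{|k|}e^{\mathrm ik\omega}$. Then*
$$
f_\theta=\begin{cases}2\gamma-x\sum_{l\le L}c_l\lambda_l^{-1}\Pi_l,&r=1;\\[1mm]2\gamma(1-x/6)-2x\kappa^{-2}m_2+x^2\sum_{l\le L}c_l\lambda_l^{-3}\Pi_l,&r=2.\end{cases}\tag{4}
$$

In particular $f_\theta(0)=2\gamma$. Also, uniformly in $\theta$ and $\omega$,
$$
f_\theta=f_*+O(\kappa^{-r}),\qquad f_*=v\,|1+be^{\mathrm i\omega}|^2,\qquad(b,v)=\begin{cases}(0,\ 2\gamma),&r=1;\\ \big(2-\sqrt3,\ \tfrac{2+\sqrt3}3\gamma\big),&r=2.\end{cases}\tag{5}
$$

**Remark 1.** Since $\Pi_l=1+O(z_l)$, only the moments $m_j$ with $j\in\mathcal I_r$ appear in (4) at polynomial order in $\kappa$, where
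$$\mathcal I_1=\{0,1\},\qquad\mathcal I_2=\{0,2,3\}.$$
Positions supply three such numbers and momenta supply two. This accounts for the difference between the exponents in Table 1.

### 3.2 Removing the Non-Linear Force

The next result transfers lower bounds from $\zeta$ to the data.

**Proposition 2.** *Assume (C1)–(C3). For every $\bar\gamma\in\gamma(\Theta)$ there is a Markov kernel $\mathsf K_n$, not depending on $\theta$, such that for large $n$ and all $\theta\in\Theta$,*
$$
\mathrm{TV}(P_{n,\theta},\mathsf K_nQ_{n,\theta})^2\le C\big(\Delta+n\Delta^2+n\Delta|\gamma(\theta)-\bar\gamma|^2\big).\tag{6}
$$
*Consequently, if $\theta_n,\theta_n'\in\Theta$ and $D_n=\sqrt n\,\|f_{\theta_n}-f_{\theta_n'}\|_\infty$ is bounded, then*
$$
\mathrm{TV}(P_{n,\theta_n},P_{n,\theta_n'})\le\min\big\{CD_n,\ 1-\tfrac12e^{-CD_n^2}\big\}+o(1).\tag{7}
$$

Propositions 1 and 2 are proved in Appendix B.

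## 4. Parameter Inference for the Fast Modes

### 4.1 Contrast Estimator

Let $\hat R(k)=n^{-1}\sum_{i=0}^{n-1-k}Y_iY_{i+k}$, with $\hat R(k)=0$ for $k\ge n$. For $k\ge0$ define
$$
\hat g_k=\sum_{j\ge0}(j+1)(-b)^j\hat R(k+j),\qquad g_k(\theta)=\sum_{j\ge0}(j+1)(-b)^jR_\theta(k+j).\tag{8}
$$
Put $N=2L-1$, $\hat g=(\hat g_0,\dots,\hat g_N)$ and $g=(g_0,\dots,g_N)$. Our estimator is any measurable minimiser
$$
\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\ \sum_{k=0}^N\big(\hat g_k-g_k(\theta)\big)^2.\tag{9}
$$
The weights in (8) are the coefficients of $(1+bz)^{-2}$. They are chosen so that $\hat g_N$ has the efficient variance.

**Proposition 3.** *Assume (C1)–(C3). For each fixed $k$, we have $\sup_{\theta\in\Theta}\mathbb E_\theta|\hat g_k-g_k(\theta)|=O(n^{-1/2})$. If $L\ge2$ and $\theta_n\to\theta^\dagger$, then under $P_{n,\theta_n}$,*
$$\sqrt n\,\big(\hat g_N-g_N(\theta_n)\big)\xrightarrow{\mathcal L}\mathscr N\big(0,(v^\dagger)^2\big).$$

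The proof is in Appendix B.3.

### 4.2 Asymptotic Results

Let $\Lambda_k$ be the sum of the first $k$ entries of the list $u_1,u_1,u_2,u_2,\dots$. Define
$$
J=2L-1-r,\qquad\rho_{n,k}=\sqrt n\,\kappa_n^{1-2r}\exp\big(-\kappa_n\Lambda_k^\dagger\big).\tag{10}
$$

**Theorem 1 (Resolution Thresholds).** *Assume (C1)–(C3) and $L\ge2$. Let $1\le k\le2L$ and $k^*=\min(k,J)$. Then $\theta_k$ is resolvable at $\theta^\dagger$ if and only if $\rho_{n,k^*}\to\infty$. Moreover:*

*(a) If $\rho_{n,k^*}\to\infty$, then $\hat\theta_{n,k}\to\theta_k^\dagger$ in probability.*

*(b) If $\rho_{n,k^*}\to0$, there are $\theta_n\in\Theta$ with $\liminf_n|\theta_{n,k}-\theta_k^\dagger|>0$ and $\mathrm{TV}(P_{n,\theta_n},P_{n,\theta^\dagger})\to0$.*

For example, if $\kappa_n=a\log n$, then all of $\theta$ is resolvable exactly when $a<1/(2\Lambda_J^\dagger)$.

To state the limit law, abbreviate the last four coordinates of $\theta^\dagger$ as $(u,c,u',c')$, and set
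$$A_n=\kappa_n^{r-1}\rho_{n,J},\qquad w^\dagger=c\,u^{1-2r}.$$
Let $\mathbf d\in\mathbb R^{2L}$ have its first $2L-4$ entries equal to zero and its last four equal to
$$
\begin{cases}\Big(0,\ \ c,\ \ \dfrac{c\,u'(u'-u)}{c'u},\ \ -c\Big),&r=1;\\[3mm]\Big(1,\ \ \dfrac{6c\,u'^2}{u(u'-u)(u+2u')},\ \ \dfrac{c\,u'^3(2u+u')}{c'u^3(u+2u')},\ \ \dfrac{-6c\,u'^2}{u(u'-u)(u+2u')}\Big),&r=2.\end{cases}\tag{11}
$$
Note that $\mathbf d_k\ne0$ exactly when $k\ge J$. Below, $Z$ is a standard normal variable.

**Theorem 2 (Asymptotic Normality).** *Assume (C1)–(C3), $L\ge2$ and $\rho_{n,J}\to\infty$. Then, under $\theta^\dagger$,*
$$A_n(\hat\theta_n-\theta^\dagger)\xrightarrow{\mathcal L}\frac{v^\dagger}{w^\dagger}\,Z\,\mathbf d.$$

**Theorem 3 (Efficiency).** *Under the conditions of Theorem 2 there are parameters $\theta_n(t)\in\Theta$, $t\in\mathbb R$, with $A_n(\theta_n(t)-\theta^\dagger)\to t\mathbf d$, for which the following holds. Let $J\le k\le2L$. Let $\mathcal W\ge0$ be bounded, continuous, even, and non-decreasing on $[0,\infty)$. Every sequence of estimators $T_n$ satisfies*
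$$
\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{t\in I}\ \mathbb E_{\theta_n(t)}\Big[\mathcal W\big(A_n(T_n-\theta_{n,k}(t))\big)\Big]\ \ge\ \mathbb E\Big[\mathcal W\Big(\frac{v^\dagger}{w^\dagger}Z\,\mathbf d_k\Big)\Big].
$$
*Equality holds for $T_n=\hat\theta_{n,k}$.*

The last theorem covers one fast mode and the Markovian limit (see Ottobre and Pavliotis, 2011, for this limit). Let $P^*_{n,\gamma}$ be the law of the data in the equilibrium model where $\sum_{l\le L}s_{l,t}\,dt$ is replaced by $-\gamma p_t\,dt+\sqrt{2\gamma}\,dB_{1,t}$. That model lies in the less degenerate class (Hypo-I) of Iguchi et al. (2024).

**Theorem 4 (One Mode and the Markovian Limit).** *Assume (C1)–(C3).*

*(a) Let $L=1$. Then $c_1$ is always resolvable, and $u_1$ is resolvable if and only if $n\kappa_n^{-2r}\to\infty$. In that case $\hat\theta_n\to\theta^\dagger$ in probability.*

*(b) For any $L\ge1$, if $n\kappa_n^{-2r}\to0$, then $\sup_{\theta\in\Theta}\mathrm{TV}(P_{n,\theta},P^*_{n,\gamma(\theta)})\to0$.*

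Theorems 1–4 are proved in Appendix C.

### 4.3 Case Study – Two Kernels that Positions Cannot Separate

Let $\varepsilon=\Delta_n/\kappa_n$ and consider the following two pairs of fast modes.

| $(\tau_1,\tau_2)$ | $(c_1,c_2)$ | $m_0$ | $m_1$ | $m_2$ | $m_3$ |
|---|---|---|---|---|---|
| $(3\varepsilon,\varepsilon)$ | $(42,26)$ | 68 | 152 | 404 | 1160 |
| $(4\varepsilon,2\varepsilon)$ | $(11,57)$ | 68 | 158 | 404 | 1160 |

They share no memory time, but they agree on $m_0$, $m_2$ and $m_3$. For $r=2$, formula (4) shows that their spectral densities differ by $O(\kappa^{-3}e^{-\kappa/4})$. By (7), the two laws of the positions merge in total variation whenever (C1) and (C3) hold and $n\ll\kappa^6e^{\kappa/2}$.

The values of $m_1$ differ, so by Proposition 3 momenta separate this pair once $n\gg\kappa^2$. The advantage of positions in Table 1 concerns recovery of the whole parameter, and does not extend to every testing problem.

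## 5. Conclusions and Future Directions

For (QGLE), inference does not require a step shorter than the memory times. Under (C1)–(C3), positions resolve one fast mode while $\Delta_n/\tau_1\ll n^{1/4}$. With two or more fast modes the admissible ratio drops to order $\log n$, with the constant given by Theorem 1, and no estimator goes further.

We have not shown that the thresholds persist without $n\Delta_n^2\to0$. Over longer horizons, the response of the particle to the force may reveal further moments of the kernel. Colliding memory times, oscillating kernels and joint observation of $(q,p)$ are also not covered. Our results are asymptotic, and the finite-sample behaviour of (9) remains to be studied.

# Appendix

## A. Preliminaries

### A.1 Notation

Throughout, $n$ is large enough that $n\Delta^2\le1$ and $\tau_l\le\Delta$ for all $l\le L$ and $\theta\in\Theta$. Constants $C$ depend on neither $n$ nor $\theta$. The filtration $(\mathcal F_t)$ is generated by the initial state and the Brownian motions. The norm of $L^a(\mathbb P_\theta)$ is $\|\cdot\|_a$, and
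$$\beta(t)=\sqrt\Delta+e^{-t/\Delta}.$$

The symbol $\mathcal S$ stands for any function of $\theta$ whose $C^1(\Theta)$ norm is $O(e^{-\epsilon\kappa})$ for some $\epsilon>0$. Multiplication by a power of $\kappa$ preserves this class.

For a real even function $\psi$, let $\mathsf T_n(\psi)$ be the $n\times n$ Toeplitz matrix of its Fourier coefficients. Its eigenvalues lie between $\min\psi$ and $\max\psi$.

### A.2 Auxiliary Results

We use four published results.

**(R1) Entropy of a drifted Brownian motion** (Föllmer's bound; Lehec, 2013, Proposition 1, applied conditionally on $\Xi$). Let $B$ be an $(\mathcal F_t)$-Brownian motion on $[0,T]$, let $\Xi$ be $\mathcal F_0$-measurable, and let $a$ be progressively measurable. The relative entropy of the law of $(\Xi,B+\int_0^\cdot a_t\,dt)$ with respect to that of $(\Xi,B)$ is at most $\frac12\mathbb E\int_0^T\sum_la_{l,t}^2\,dt$.

**(R2) Toeplitz traces** (Gray, 2006, Chapter 5). For smooth, real, even, periodic $f>0$ and $\psi$,
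$$\frac1n\operatorname{tr}\big[\big(\mathsf T_n(f)^{\pm1}\mathsf T_n(\psi)\big)^2\big]\to\frac1{2\pi}\int_{-\pi}^\pi f^{\pm2}\psi^2\,d\omega.$$
By the eigenvalue bound, $f$ on the left may be replaced by functions converging to it uniformly.

**(R3) Moments and lattice paths** (Stieltjes, 1894; Flajolet, 1980). Let $\mu_i=\sum_{l\le L}w_lz_l^i$, with $w_l>0$ and distinct $z_l>0$. Put $H_j^{(a)}=\det(\mu_{a+i+i'})_{0\le i,i'<j}$ and $H_0^{(a)}=1$, and define
$$
h_{2j-1}=H_j^{(1)}/H_{j-1}^{(1)},\qquad h_{2j}=H_j^{(2)}/H_{j-1}^{(2)},\qquad1\le j\le L.\tag{12}
$$
The ratios $h_{k+1}/h_k$ are the coefficients of the Stieltjes continued fraction of $\sum_{i\ge0}\mu_{i+1}t^i$. For $i\ge1$,
$$
\mu_i=\sum_{P\in\mathcal D_i}\pi(P),\qquad\pi(P)=h_1\prod_{k=1}^{2L-1}\Big(\frac{h_{k+1}}{h_k}\Big)^{\#_k(P)}.\tag{13}
$$
Here $\mathcal D_i$ is the set of paths from $0$ to $0$ with $2(i-1)$ steps $\pm1$ that stay in $[0,2L-1]$, and $\#_k(P)$ counts the steps from $k$ to $k-1$.

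**(R4) Local asymptotic minimax theorem** (van der Vaart and Wellner, 1996, Theorem 3.11.5). Consider experiments indexed by $t\in\mathbb R$ whose log-likelihood ratios against $t=0$ are $tV_n-\frac12t^2\mathsf I+o_P(1)$, where $V_n\to\mathscr N(0,\mathsf I)$ in law under $t=0$. Suppose a real target satisfies $A_n(\vartheta_n(t)-\vartheta_n(0))\to t\dot\vartheta$. Then the minimax risk of the form displayed in Theorem 3 is at least $\mathbb E[\mathcal W(\dot\vartheta Z/\sqrt{\mathsf I})]$.

We also need moment bounds that are uniform in the memory times.

**Lemma 1.** *Let $\mathsf D=F+\xi$. For every $a\in[1,\infty)$, $0\le t'\le t$ and $l\le L$,*
$$
\|\mathsf D_t\|_a\le C,\qquad\|p_t-p_{t'}\|_a\le C\sqrt{t-t'},\qquad\|p_t-\bar p_{l,t}\|_a\le C\beta(t),
$$
$$
\|F_t-F_{t'}\|_a+\|\mathsf D_t-\mathsf D_{t'}\|_a\le C\big(\sqrt{t-t'}+\beta(t')\big),\qquad\tau_1\|\dot F_t\|_a\le C\beta(t).
$$

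*Proof.* The law of $(q_t,p_t)$ is fixed and has all moments. Minkowski's inequality then bounds $\|\bar p_{l,t}\|_a$ for every $l\le L'$, and hence $\|\mathsf D_t\|_a$.

The spectral density of $\eta$ is at most $2\gamma$. So, for deterministic $\psi$,
$$
\Big\|\int\psi_t\eta_t\,dt\Big\|_a\le C\Big(\int\psi_t^2\,dt\Big)^{1/2}.\tag{14}
$$
With (2), this gives the second bound when $t-t'\le1$. For longer intervals it follows from stationarity. The third bound follows from $\tau_l\le\Delta$ and
$$p_t-\bar p_{l,t}=e^{-t/\tau_l}p_t+\frac1{\tau_l}\int_0^te^{-(t-t')/\tau_l}(p_t-p_{t'})\,dt'.$$

The time derivatives of $U'(q)$ and $\bar p_l$ are $U''(q)p$ and $(p-\bar p_l)/\tau_l$. The first is bounded in $L^a$, and so is the second when $l>L$. Also $\|\xi_t-\xi_{t'}\|_a\le C\sqrt{t-t'}$. These facts and the first three bounds give the fourth. The fifth follows because $\tau_1/\tau_l$ is bounded for $l\le L$. ∎

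## B. Proofs of the Propositions

### B.1 Proof of Proposition 1

The process $t\mapsto\sqrt\Delta\,\eta_{\Delta t}$ has spectral density $\sum_{l\le L}2c_l\lambda_l^2/(\lambda_l^2+\omega^2)$. The Fourier transform of $S_r$ has squared modulus $(x/\omega^2)^r$. With $\omega_j=\omega+2\pi j$, sampling at the integers gives
$$f_\theta(\omega)=x^r\sum_{l\le L}2c_l\sum_{j\in\mathbb Z}\frac{\lambda_l^2}{\omega_j^{2r}(\lambda_l^2+\omega_j^2)}.$$
Formula (4) follows from the partial fractions
$$\frac{\lambda^2}{\omega^2(\lambda^2+\omega^2)}=\frac1{\omega^2}-\frac1{\lambda^2+\omega^2},\qquad\frac{\lambda^2}{\omega^4(\lambda^2+\omega^2)}=\frac1{\omega^4}-\frac1{\lambda^2\omega^2}+\frac1{\lambda^2(\lambda^2+\omega^2)},$$
and the classical sums
$$\sum_j\frac1{\omega_j^2}=\frac1x,\qquad\sum_j\frac1{\omega_j^4}=\frac{1-x/6}{x^2},\qquad\sum_j\frac{2\lambda_l}{\lambda_l^2+\omega_j^2}=\Pi_l.\qquad∎$$

### B.2 Proof of Proposition 2

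We replace $F$ by a force computed from past observations, and absorb the difference into the noise.

**Step 1: approximating the state.** We construct $(\hat q_i,\hat p_i)$ from $(q_0,X_0,\dots,X_i)$ so that, for every finite $a$,
$$
\|\hat q_i-q_{t_i}\|_a+\|\hat p_i-p_{t_i}\|_a\le C\beta(t_i).\tag{15}
$$
For $r=2$, take $\hat q_i=X_i$, $\hat p_0=0$, and $\hat p_i=(X_i-X_{i-1})/\Delta$ for $i\ge1$. Lemma 1 gives (15).

For $r=1$, take $\hat p_i=X_i$ and $\hat q_i=q_0+\frac\Delta2\sum_{j<i}(X_j+X_{j+1})$. Integration by parts gives
$$q_{t_i}-\hat q_i=\int_0^{t_i}\psi_t(\mathsf D_t+\eta_t)\,dt,\qquad\psi_t=t_j+\tfrac\Delta2-t\quad\text{on }[t_j,t_{j+1}).$$
By (14), the part involving $\eta$ has norm at most $C\sqrt{n\Delta^3}$. Since $\psi$ integrates to zero on each interval, we may subtract $\mathsf D_{t_j}$ on the $j$-th one. By Lemma 1, the other part then has norm at most $C\Delta^2\sum_{j<i}\beta(t_j)\le C(n\Delta^{5/2}+\Delta^2)$. Both bounds are $O(\sqrt\Delta)$ because $n\Delta^2\le1$.

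**Step 2: approximating the force.** Define
$$\hat F_i=-U'(\hat q_i)-\bar\gamma\,\hat p_i-\sum_{l>L}\frac{c_l}{\tau_l}\sum_{j<i}\hat p_j\int_{t_j}^{t_{j+1}}e^{-(t_i-t)/\tau_l}\,dt.$$
Lemma 1, (15), Hölder's inequality and the polynomial growth of $U''$ give
$$\|\hat F_i-F_{t_i}\|_2\le C\big(\beta(t_i)+|\gamma-\bar\gamma|\big).$$

Let $G$ be continuous and affine on each $[t_i,t_{i+1}]$, with $G_0=-U'(q_0)$ and $G_{t_{i+1}}=\hat F_i$. On $[0,t_{i+1}]$ it is determined by $(q_0,X_0,\dots,X_i)$, so it is adapted. For $t\in[t_i,t_{i+1}]$, both endpoint values of $G$ are within $C(\beta(t)+|\gamma-\bar\gamma|)$ of $F_t$ in $L^2$. The same bound therefore holds for $\|F_t-G_t\|_2$ and for $\Delta\|\dot G_t\|_2$.

Put $E=F-G$, so that $E_0=0$. By the last bound of Lemma 1,
$$
\mathbb E\int_0^{t_{n+r-1}}(E_t+\tau_1\dot E_t)^2\,dt\le C\big(\Delta+n\Delta^2+n\Delta|\gamma-\bar\gamma|^2\big).\tag{16}
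$$

**Step 3: changing the noise.** The process $\eta_1+E$ has the same initial value as $\eta_1$. It solves the same equation, with $B_1$ replaced by
$$B_{1,t}+(2c_1)^{-1/2}\int_0^t(E_{t'}+\tau_1\dot E_{t'})\,dt'.$$
Set $\tilde\eta=\eta+E$. By (R1), (16) and Pinsker's inequality, the squared total variation distance between the laws of $(q_0,p_0,\xi,\tilde\eta)$ and $(q_0,p_0,\xi,\eta)$ is bounded as in (6).

**Step 4: reconstructing the data.** We have $\dot p=G+\xi+\tilde\eta$. Define $\tilde\zeta$ from $\tilde\eta$ as in (3). Then
$$Y_i=\tilde\zeta_i+\frac1{\sqrt\Delta}\int S_r\Big(\frac t\Delta-i\Big)(G_t+\xi_t)\,dt.$$
The integral depends only on $(q_0,\xi,X_0,\dots,X_{i+r-1})$, so this identity determines $X_{i+r}$ recursively. Thus the data equal $\Psi(q_0,W,\xi,\tilde\zeta)$ for a measurable map $\Psi$ that does not depend on $\theta$.

Here $W=p_0$ if $r=1$. If $r=2$, then $W=(X_1-X_0)/\Delta=p_0+V(q_0,\xi,\tilde\eta)$, where
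$$V(q_0,\xi,\eta)=\frac1\Delta\int_0^\Delta(\Delta-t)\big(-U'(q_0)+\xi_t+\eta_t\big)dt.$$

We first replace $\tilde\eta$ by $\eta$, at the cost found in Step 3. For $r=2$ we then replace $p_0+V$ by $p_0$. As $p_0$ is standard normal and independent of $(q_0,\xi,\eta)$, this costs at most $\mathbb E|V|\le C\sqrt\Delta$ in total variation.

We are left with $\Psi(q_0,p_0,\xi,\zeta)$. The triple $(q_0,p_0,\xi)$ is independent of $\zeta$, and its law does not involve $\theta$. This defines $\mathsf K_n$ and proves (6), with $C$ independent of $\bar\gamma$.

**Step 5: two parameters.** By (5), all the $f_\theta$ lie between two positive constants for large $n$. Let $1+\epsilon_i$ be the eigenvalues of $\mathsf T_n(f_{\theta_n'})^{-1}\mathsf T_n(f_{\theta_n})$. They are bounded away from zero and satisfy $|\epsilon_i|\le CD_n/\sqrt n$. Hence
$$\mathrm{KL}(Q_{n,\theta_n}\|Q_{n,\theta_n'})=\tfrac12\sum_i\big(\epsilon_i-\log(1+\epsilon_i)\big)\le CD_n^2.$$
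Since $f_\theta(0)=2\gamma$, we have $n\Delta|\gamma(\theta_n)-\gamma(\theta_n')|^2\le\Delta D_n^2\to0$. Apply (6) to both parameters with $\bar\gamma=\gamma(\theta_n')$. A Markov kernel does not increase total variation, so (7) follows from $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$. ∎

### B.3 Proof of Proposition 3

**Step 1: the force is negligible.** By (3), $Y_i=\zeta_i+\sqrt\Delta\,\bar{\mathsf D}_i$, where $\bar{\mathsf D}_i$ is a weighted average of $\mathsf D$ over $[t_i,t_{i+r}]$. We claim that for $k\in\mathbb Z$,
$$
\mathbb E\Big|\sum_i\zeta_i\bar{\mathsf D}_{i+k}\Big|\le C(1+|k|)\big(\sqrt n+n\sqrt\Delta\big),\tag{17}
$$
where the sum runs over those $i$ with $0\le i,\,i+k<n$.

Let $\mathcal G_j=\mathcal F_{t_j}$ for $j\ge0$, and let $\mathcal G_j$ be trivial for $j<0$. Write $\zeta_i=\sum_{a\ge0}\zeta_{i,a}$, where
$$\zeta_{i,a}=\mathbb E[\zeta_i\mid\mathcal G_{i+r-a}]-\mathbb E[\zeta_i\mid\mathcal G_{i+r-a-1}].$$
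For $0\le j\le i$, the Ornstein–Uhlenbeck prediction formula gives
$$\|\mathbb E[\zeta_i\mid\mathcal G_j]\|_4\le C\sum_{l\le L}\sqrt{\tau_l/\Delta}\;e^{-(i-j)\lambda_l}\le Ce^{-(i-j)}.$$
Together with (14), this shows that $\|\zeta_{i,a}\|_4\le Ce^{-a}$.

Fix $a$, and put $a'=a+|k|+1$. The terms with $i<a'$ contribute at most $Ce^{-a}a'$. For $i\ge a'$, Lemma 1 gives
$$\|\bar{\mathsf D}_{i+k}-\mathsf D_{t_{i-a'}}\|_2\le C\big(\sqrt{a'\Delta}+e^{-(i-a')}\big),$$
and the variables $\zeta_{i,a}\mathsf D_{t_{i-a'}}$ are martingale differences in $i$. Therefore
$$\mathbb E\Big|\sum_i\zeta_{i,a}\bar{\mathsf D}_{i+k}\Big|\le Ce^{-a}\big(a'+\sqrt n+n\sqrt{a'\Delta}\big).$$
Summing over $a$ proves (17).

It follows that replacing $Y$ by $\zeta$ changes $\hat R(k)$ by at most $C(1+k)(\sqrt{\Delta/n}+\Delta)$ in $L^1$. Since $0\le b<1$ and $n\Delta^2\to0$, it changes $\hat g_k$ by $o(n^{-1/2})$ in $L^1$, uniformly in $\theta$.

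**Step 2: the Gaussian quadratic form.** After this replacement, $\hat g_k$ becomes $n^{-1}\zeta^\top\mathsf T_n(\psi_k)\zeta$, where
$$\psi_k(\omega)=\operatorname{Re}\big[e^{\mathrm ik\omega}(1+be^{\mathrm i\omega})^{-2}\big].$$
Its mean is $g_k(\theta)+O(1/n)$. Its variance is $2n^{-2}\operatorname{tr}[(\mathsf T_n(f_\theta)\mathsf T_n(\psi_k))^2]\le C/n$. This proves the first assertion.

Now let $N\ge3$, and define
$$\mathcal B(\omega)=e^{\mathrm i(N-1)\omega}\,\frac{e^{\mathrm i\omega}+b}{1+be^{\mathrm i\omega}}.$$
This function has modulus one, and its Fourier series contains only positive frequencies. Hence
$$
\frac1{2\pi}\int_{-\pi}^\pi(\operatorname{Re}\mathcal B)^2\,d\omega=\frac12.\tag{18}
$$
Since $f_*\psi_N=v\operatorname{Re}\mathcal B$, (R2) shows that $n$ times the variance tends to $(v^\dagger)^2$. The centred quadratic form is a sum of $n$ independent centred $\chi^2_1$ variables with uniformly bounded weights. Lyapunov's central limit theorem completes the proof. ∎

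## C. Proof of Main Results

We introduce coordinates on $\Theta$ that separate the exponential scales in $g(\theta)$. The lemmas stated in C.1 are proved in Appendix D.

### C.1 Change of Coordinates

For $k\ge0$, Proposition 1 gives $R_\theta(k+r)=\sum_{l\le L}c_l\lambda_l^{1-2r}(1-z_l)^{2r}z_l^k$. Therefore
$$
g_{k+r}=\kappa^{1-2r}\mu_k,\qquad\mu_k=\sum_{l\le L}w_lz_l^k,\qquad w_l=c_lu_l^{1-2r}\frac{(1-z_l)^{2r}}{(1+bz_l)^2}.\tag{19}
$$

At the first $r+1$ lags, (4) gives $(R_\theta(0),\dots,R_\theta(r))^\top=\mathsf M_0(\kappa^{-j}m_j)_{j\in\mathcal I_r}+\mathcal S$, where
$$\mathsf M_0=\begin{bmatrix}2&-2\\0&1\end{bmatrix}\quad(r=1),\qquad\mathsf M_0=\begin{bmatrix}4/3&-4&6\\1/3&2&-4\\0&0&1\end{bmatrix}\quad(r=2).$$
Higher lags contribute only $\mathcal S$ to (8). Let $\mathsf M=\mathsf U\mathsf M_0$, where $\mathsf U$ is upper triangular with entries $(j+1)(-b)^j$ on its $j$-th superdiagonal, $j\ge0$. Then $\mathsf M$ and its upper-left $2\times2$ block are invertible, and
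$$
\tilde m:=\operatorname{diag}(\kappa^j)_{j\in\mathcal I_r}\,\mathsf M^{-1}(g_0,\dots,g_r)^\top=(m_j)_{j\in\mathcal I_r}+\mathcal S.\tag{20}
$$
Inverting (8) gives $R_\theta(k)=g_k+2bg_{k+1}+b^2g_{k+2}$ for $k\ge0$. Hence
$$
\|f_\theta-f_{\theta'}\|_\infty\le C\sum_{k\ge0}|g_k(\theta)-g_k(\theta')|.\tag{21}
$$

From here until Section C.5 we assume $L\ge2$, so that $J\ge1$ and $J+r=N$. Define $h_k(\theta)$ by (12) and (19). Put $\nu_j=\log(c_ju_j^{1-2r})$, with the conventions $h_0=1$ and $\nu_0=\Lambda_0=0$.

**Lemma 2.** *For $1\le k\le2L$,*
$$\log h_k=\nu_{\lceil k/2\rceil}-\kappa\Lambda_k+\mathcal S.$$
*In particular, $\log h_k$ is $C\kappa$-Lipschitz on $\Theta$, and $\alpha_n:=\sup_\Theta\max_{0\le k<2L}h_{k+1}/h_k$ decays exponentially in $\kappa$.*

**Lemma 3.** *Let $1\le k\le J$. There is an injective map $\mathsf F_k:(0,\infty)^k\to\mathbb R^k$ with $\mu_{1:k}(\theta)=\mathsf F_k(h_{1:k}(\theta))$ for all $\theta$. For large $n$ the following hold.*

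*(a) If $y\in\mathbb R^k$ and $|y|\le h_k^\dagger/4$, then $\mathsf F_k(h)=\mu^\dagger_{1:k}+y$ has a solution, and $|h-h^\dagger_{1:k}-y|\le C\alpha_n|y|$.*

*(b) Suppose that $h_j(\theta)=h_j^\dagger$ for $j<k$ and $h_k(\theta)\le2h_k^\dagger$. Then $\mu_j(\theta)=\mu_j^\dagger$ for $1\le j<k$, and*
$$\mu_k(\theta)-\mu_k^\dagger=h_k(\theta)-h_k^\dagger,\qquad\sum_{i>k}|\mu_i(\theta)-\mu_i^\dagger|\le C\alpha_n\kappa\,h_k^\dagger\,|\theta-\theta^\dagger|.$$

Define $\Phi_n=(\varphi_1,\dots,\varphi_J,\tilde m):\Theta\to\mathbb R^{2L}$ by
$$
\varphi_{2j-1}=-\frac1\kappa\log\frac{h_{2j-1}}{h_{2j-2}},\qquad\varphi_{2j}=\log\frac{h_{2j-1}^2}{h_{2j-2}h_{2j}}.\tag{22}
$$
For each $k\le J$, the vectors $\varphi_{1:k}$, $h_{1:k}$ and $\mu_{1:k}$ determine one another. So do $\Phi_n(\theta)$ and $g(\theta)$.

Let $\Phi(\theta)$ consist of the first $J$ entries of the list $u_1,\ \nu_1-\nu_0,\ u_2,\ \nu_2-\nu_1,\dots$, followed by $(m_j)_{j\in\mathcal I_r}$. We write $\mathbf e_k$ for the standard basis vectors.

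**Lemma 4.** *We have $\|\Phi_n-\Phi\|_{C^1(\Theta)}\le C/\kappa$, and $\Phi_n$ is injective on $\Theta$ for large $n$. The Jacobian $\mathsf J=\partial_\theta\Phi(\theta^\dagger)$ is invertible, $(\mathsf J^{-1}\mathbf e_k)_k\ne0$ for $k\le J$, and $\mathsf J^{-1}\mathbf e_J=\mathbf d$. There is $\delta_0>0$ such that, for large $n$ and $|y|\le\delta_0$, the equation $\Phi_n(\theta)=\Phi_n(\theta^\dagger)+y$ has a solution in $\Theta$, namely*
$$
\theta_n[y]=\theta^\dagger+\mathsf J^{-1}y+O\big(|y|^2+|y|/\kappa\big).\tag{23}
$$

### C.2 Proof of Theorem 1 – Resolution Thresholds

Write $j=k^*$ and $\rho=\rho_{n,j}$. By Lemma 2, $\rho\asymp\sqrt n\,\kappa^{1-2r}h_j^\dagger$.

**Step 1: stability.** We claim that for all small $\epsilon>0$, large $n$ and $\theta\in\Theta$,
$$
|g(\theta)-g^\dagger|\le\epsilon\rho/\sqrt n\quad\Longrightarrow\quad|\theta_k-\theta_k^\dagger|\le C(\epsilon+1/\kappa).\tag{24}
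$$
By (19), the hypothesis gives $|\mu_{1:j}(\theta)-\mu^\dagger_{1:j}|\le C\epsilon h_j^\dagger$. Lemma 3(a) and the injectivity of $\mathsf F_j$ give $|h_{1:j}(\theta)-h^\dagger_{1:j}|\le C\epsilon h_j^\dagger$. Since $h_i^\dagger\ge h_j^\dagger$ for $i\le j$, we obtain $|\varphi_{1:j}(\theta)-\varphi^\dagger_{1:j}|\le C\epsilon$.

By Lemma 4, the first $j$ coordinates of $\Phi(\theta)-\Phi(\theta^\dagger)$ are $O(\epsilon+1/\kappa)$. The first $j$ coordinates of $\Phi$ determine $\theta_{1:j}$ smoothly, through
$$
u_i=\Phi_{2i-1},\qquad c_i=u_i^{2r-1}\exp(\Phi_2+\Phi_4+\dots+\Phi_{2i}).\tag{25}
$$
This proves (24) when $k\le J$. When $k>J$, we also use $|\tilde m(\theta)-\tilde m^\dagger|\le C\epsilon$, which follows from (20). The inverse of $\Phi|_\Theta$ is Lipschitz, as shown in Appendix D.3, so (24) holds again.

**Step 2: sufficiency.** Let $\rho\to\infty$. By (9) and Proposition 3,
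$$|g(\hat\theta_n)-g^\dagger|\le C|\hat g-g^\dagger|=O_P(n^{-1/2}),$$
so (24) proves (a).

For resolvability, reject $\theta^\dagger$ when $|\hat g-g^\dagger|>\sqrt{\rho/n}$. Given $\delta>0$, (24) provides $\epsilon>0$ such that, for large $n$, every $\theta$ with $|\theta_k-\theta_k^\dagger|\ge\delta$ has $|g(\theta)-g^\dagger|>\epsilon\rho/\sqrt n$. By Proposition 3 and Markov's inequality, both error probabilities tend to zero, uniformly over such $\theta$.

**Step 3: necessity.** Take $\theta_n=\theta_n[\delta\mathbf e_j]$ for a small fixed $\delta>0$. The $k$-th entry of $\mathsf J^{-1}\mathbf e_j$ is non-zero, by Lemma 4 and (11). Thus (23) gives $\liminf_n|\theta_{n,k}-\theta_k^\dagger|>0$.

At $\theta_n$, the values of $g_0,\dots,g_r$ and $h_1,\dots,h_{j-1}$ are the same as at $\theta^\dagger$. By (22), $h_j(\theta_n)/h_j^\dagger$ equals $e^{-\kappa\delta}$ or $e^{-\delta}$, so it is below one. Lemma 3(b), (19) and (21) yield
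$$\sqrt n\,\|f_{\theta_n}-f_{\theta^\dagger}\|_\infty\le C\sqrt n\,\kappa^{1-2r}h_j^\dagger\le C\rho.$$

If $\rho\to0$, then (7) proves (b). If $\rho$ does not tend to infinity, it is bounded along a subsequence. There (7) keeps $\mathrm{TV}(P_{n,\theta_n},P_{n,\theta^\dagger})$ away from one, so $\theta_k$ is not resolvable. ∎

### C.3 Proof of Theorem 2 – Asymptotic Normality

We show that, under any sequence of laws for which $\sqrt n\,(\hat g-g^\dagger)$ is tight,
$$
A_n(\hat\theta_n-\theta^\dagger)=-\frac{\sqrt n\,(\hat g_N-g_N^\dagger)}{w^\dagger}\,\mathbf d+o_P(1).\tag{26}
$$
The theorem then follows from Proposition 3.

Write $\rho=\rho_{n,J}$. Since $\lceil J/2\rceil=L-1$, Lemma 2 gives
$$
\sqrt n\,\kappa^{1-2r}h_J^\dagger=w^\dagger\rho\,(1+o(1)).\tag{27}
$$
Put $\hat\mu_i=\kappa^{2r-1}\hat g_{i+r}$ for $1\le i\le J$. Then $|\hat\mu-\mu^\dagger_{1:J}|=O_P(h_J^\dagger/\rho)$. By Lemma 3(a), with probability tending to one there is $\hat h$ with $\mathsf F_J(\hat h)=\hat\mu$, and
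$$\rho\log\frac{\hat h_J}{h_J^\dagger}=\frac{\sqrt n\,(\hat g_N-g_N^\dagger)}{w^\dagger}+o_P(1),\qquad\rho\log\frac{\hat h_i}{h_i^\dagger}=O_P(\alpha_n)\quad(i<J).$$

Form $\hat\Phi$ from $\hat h$ and $\hat g_0,\dots,\hat g_r$ using (22) and (20), and let $y=\hat\Phi-\Phi_n(\theta^\dagger)$. The last $r+1$ entries of $y$ are $O_P(\kappa^{2r-1}/\sqrt n)=O_P(\alpha_n/\rho)$. The coefficient of $\log h_J$ in $\varphi_J$ is $-\kappa^{1-r}$, since $J$ is even for $r=1$ and odd for $r=2$. As $\kappa\alpha_n\to0$,
$$A_ny=-\frac{\sqrt n\,(\hat g_N-g_N^\dagger)}{w^\dagger}\,\mathbf e_J+o_P(1).$$

In particular $y\to0$ in probability. With probability tending to one, $\theta_n[y]$ exists and satisfies $g(\theta_n[y])=\hat g$. The contrast in (9) vanishes there, and the injectivity of $\Phi_n$ forces $\hat\theta_n=\theta_n[y]$. Now (23) gives (26). ∎

### C.4 Proof of Theorem 3 – Efficiency

**Step 1: a least favourable curve.** Define $\theta_n(t)=\theta_n[t\mathbf e_J/A_n]$ when Lemma 4 applies, and $\theta_n(t)=\theta^\dagger$ otherwise. By (23), $A_n(\theta_n(t)-\theta^\dagger)\to t\mathbf d$.

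Along this curve, $g_0,\dots,g_r$ and $h_1,\dots,h_{J-1}$ are constant, while $h_J=h_J^\dagger e^{-t/\rho}$ with $\rho=\rho_{n,J}$. By Lemma 3(b), $g_0,\dots,g_{N-1}$ are constant. By the same lemma and (27),
$$\sqrt n\,\big(g_N(\theta_n(t))-g_N^\dagger\big)\to-tw^\dagger,\qquad\sqrt n\sum_{i>N}|g_i(\theta_n(t))-g_i^\dagger|\le C|t|\,\alpha_n\kappa\,\rho/A_n\to0.$$
Recall that $R_\theta(k)=g_k+2bg_{k+1}+b^2g_{k+2}$ and $N\ge3$. We conclude that, uniformly in $\omega$,
$$
\sqrt n\,\big(f_{\theta_n(t)}-f_{\theta^\dagger}\big)\to-tw^\dagger\chi,\qquad\chi=2\operatorname{Re}\big[e^{\mathrm iN\omega}(1+be^{-\mathrm i\omega})^2\big].\tag{28}
$$

**Step 2: the Gaussian likelihood ratio.** Put $\Sigma=\mathsf T_n(f_{\theta^\dagger})$ and
$$\mathsf E=-w^\dagger n^{-1/2}\,\Sigma^{-1/2}\mathsf T_n(\chi)\Sigma^{-1/2}.$$
This matrix has operator norm $O(n^{-1/2})$. The vector $\mathbf Z=\Sigma^{-1/2}\zeta$ is standard normal under $Q_{n,\theta^\dagger}$. By (28), its covariance under $Q_{n,\theta_n(t)}$ is $I+t\mathsf E$, up to $o(n^{-1/2})$ in operator norm. Expanding the determinant and the inverse to second order gives
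$$\log\frac{dQ_{n,\theta_n(t)}}{dQ_{n,\theta^\dagger}}=\frac t2\big(\mathbf Z^\top\mathsf E\mathbf Z-\operatorname{tr}\mathsf E\big)-\frac{t^2}4\operatorname{tr}\mathsf E^2+o_P(1).$$
Since $\chi/f_*=(2/v)\operatorname{Re}\mathcal B$, (R2) and (18) give $\frac12\operatorname{tr}\mathsf E^2\to(w^\dagger/v^\dagger)^2$. By Lyapunov's theorem, the hypothesis of (R4) holds with $\mathsf I=(w^\dagger/v^\dagger)^2$.

**Step 3: returning to the data.** Evaluating (28) at $\omega=0$ gives $\gamma(\theta_n(t))-\gamma^\dagger=O(n^{-1/2})$. Apply (6) with $\bar\gamma=\gamma^\dagger$. As $\mathcal W$ is bounded, the risk of $T_n$ at each $t$ differs by $o(1)$ from that of $T_n\circ\Psi$, an estimator based on $(q_0,p_0,\xi,\zeta)$. Adjoining $(q_0,p_0,\xi)$ to $\zeta$ does not change the likelihood ratios, so (R4) gives the lower bound.

Finally, under $P_{n,\theta_n(t)}$, Proposition 3 and Step 1 show that $\sqrt n\,(\hat g-g^\dagger)$ is tight and that its last entry converges in law to $\mathscr N(-tw^\dagger,(v^\dagger)^2)$. By (26), $A_n(\hat\theta_n-\theta_n(t))$ has the limit in Theorem 2 for every $t$. This proves equality. ∎

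### C.5 Proof of Theorem 4 – One Mode and the Markovian Limit

(a) Let $\mathsf M'$ be the upper-left $2\times2$ block of $\mathsf M$. By (20),
$$(\mathsf M')^{-1}(g_0,g_1)^\top=\big(c_1,\ \kappa^{-r}c_1u_1^{-r}\big)^\top+O(\kappa^{-r-1}).$$
It follows that
$$|c_1-c_1^\dagger|\le C\big(|g(\theta)-g^\dagger|+\kappa^{-1}\big),\qquad|u_1-u_1^\dagger|\le C\big(\kappa^r|g(\theta)-g^\dagger|+\kappa^{-1}\big).$$
So (24) holds with $\rho=\sqrt n$ for $c_1$ and with $\rho=\sqrt n\,\kappa^{-r}$ for $u_1$. Step 2 of Section C.2 gives the positive statements.

Conversely, change $u_1$ by a small fixed amount and keep $c_1$ fixed. By (5), the spectral density changes by $O(\kappa^{-r})$. Apply (7) along a subsequence on which $n\kappa^{-2r}$ is bounded.

(b) For the Markovian model, read $\bar p_l=p$ for $l\le L$ and $\eta_t\,dt=\sqrt{2\gamma}\,dB_{1,t}$ in (2). Bound (14) and the first four bounds of Lemma 1 remain valid. Appendix B.2 then applies with the same map $\Psi$. In Step 3 the drift added to $B_1$ is simply $E/\sqrt{2\gamma}$, so neither $\dot E$ nor $E_0=0$ is needed.

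The resulting Gaussian sequence has spectral density $2\gamma x^r\sum_j\omega_j^{-2r}=f_*$. By (5) and the calculation in Step 5 of Appendix B.2, the two Gaussian laws have relative entropy at most $Cn\kappa^{-2r}$. This tends to zero uniformly in $\theta$. Applying (6) to both models with $\bar\gamma=\gamma(\theta)$ completes the proof. ∎

## D. Proof of Technical Results

### D.1 Proof of Lemma 2

The Cauchy–Binet formula gives
$$H_j^{(a)}=\sum_{l_1<\dots<l_j}\ \prod_{i\le j}w_{l_i}z_{l_i}^a\prod_{i<i'}(z_{l_i}-z_{l_{i'}})^2.$$
On $\Theta$, both $u_1$ and the gaps $u_{l+1}-u_l$ are bounded away from zero. Hence $z_l$ and $z_{l'}/z_l$, for $l<l'$, are of class $\mathcal S$, and $\log w_l=\nu_l+\mathcal S$.

Each summand therefore equals $(1+\mathcal S)\prod_iw_{l_i}z_{l_i}^{a+2(j-i)}$. For $a\in\{1,2\}$ all the exponents are positive, so the term with $l_i=i$ dominates:
$$H_j^{(a)}=(1+\mathcal S)\prod_{i\le j}w_iz_i^{a+2(j-i)},\qquad\frac{H_j^{(a)}}{H_{j-1}^{(a)}}=(1+\mathcal S)\,w_jz_j^a\prod_{i<j}z_i^2.$$
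Taking logarithms proves the expansion. The remaining statements follow from the convexity of $\Theta$ and from $\Lambda_{k+1}-\Lambda_k\ge u_1$. ∎

### D.2 Proof of Lemma 3

Formula (13) makes sense for any positive vector $h$. The set $\mathcal D_i$ has at most $4^i$ elements. For $P\in\mathcal D_i$ we use three facts.

1. If $P$ does not reach height $j-1$, then $\pi(P)$ depends only on $h_1,\dots,h_{j-1}$.
2. If $P$ reaches height $j-1$, it descends at least once from each of the heights $1,\dots,j-1$. So $\pi(P)\le h_j\alpha^{i-j}$ whenever all consecutive ratios of $h$ are at most $\alpha$.
3. The weight $\pi(P)$ is a monomial in the entries of $h$, and the absolute values of its exponents sum to at most $2i$.

For $i\le2L$, exactly one path in $\mathcal D_i$ reaches height $i-1$, and its weight is $h_i$. Thus $\mu_i-h_i$ is a function of $h_1,\dots,h_{i-1}$. This defines $\mathsf F_k$ and shows that it is injective.

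(a) Consider the ball $|h-h^\dagger_{1:k}|\le h_k^\dagger/2$. On it, all entries are positive and consecutive ratios are at most $3\alpha_n$. For $j<i\le k$, the three facts give
$$|\partial\mu_i/\partial h_j|\le2i\,4^i(3\alpha_n)^{i-j}.$$
So $\mathsf F_k-\mathrm{Id}$ is $C\alpha_n$-Lipschitz on the ball. For large $n$, the map $h\mapsto h-\mathsf F_k(h)+\mu^\dagger_{1:k}+y$ is a contraction of the ball into itself. Its fixed point satisfies $|h-h^\dagger_{1:k}|\le2|y|$, and hence $|h-h^\dagger_{1:k}-y|\le C\alpha_n|y|$.

(b) The statements for $\mu_1,\dots,\mu_k$ follow from the triangular form. For $i>k$, only paths that reach height $k-1$ contribute to $\mu_i(\theta)-\mu_i^\dagger$. Let $\pi$ and $\pi^\dagger$ be the two weights of such a path. Facts 2 and 3 and Lemma 2 give
$$|\pi-\pi^\dagger|\le\max(\pi,\pi^\dagger)\,|\log\pi-\log\pi^\dagger|\le2h_k^\dagger\alpha_n^{i-k}\cdot Ci\kappa\,|\theta-\theta^\dagger|.$$
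Multiplying by $4^i$ and summing over $i>k$ proves the bound. ∎

### D.3 Proof of Lemma 4

**The limit map.** We have $\Lambda_{2j-1}-\Lambda_{2j-2}=\Lambda_{2j}-\Lambda_{2j-1}=u_j$. Lemma 2 and (22) therefore give
$$\varphi_{2j-1}=u_j-\frac{\nu_j-\nu_{j-1}}\kappa+\mathcal S,\qquad\varphi_{2j}=\nu_j-\nu_{j-1}+\mathcal S.$$
Together with (20), this proves the $C^1$ bound.

**Inversion of $\Phi$.** By (25), $\Phi$ determines $\theta_{1:J}$ smoothly. If $r=1$, then $m_0$ and $m_1$ determine $c_L$ and $c_L/u_L$.

If $r=2$, put $\sigma=1/u_{L-1}$, which is already determined, and $\sigma'=1/u_L<\sigma$. Subtracting the first $L-2$ modes from $m_j$ leaves $M_j=c_{L-1}\sigma^j+c_L\sigma'^j$ for $j=0,2,3$. These satisfy
$$\frac{\sigma^3M_0-M_3}{\sigma^2M_0-M_2}=\sigma+\frac{\sigma'^2}{\sigma+\sigma'},\qquad c_L=\frac{\sigma^2M_0-M_2}{\sigma^2-\sigma'^2},\qquad c_{L-1}=M_0-c_L.$$
The right side of the first identity has a positive derivative in $\sigma'>0$. So $\sigma'$, $c_L$ and $c_{L-1}$ are determined uniquely and smoothly.

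In both cases $\Phi$ is injective with invertible Jacobian on the open set in (C2). By compactness, $|\theta-\theta'|\le C|\Phi(\theta)-\Phi(\theta')|$ on $\Theta$. Since $\Theta$ is convex, $\Phi_n-\Phi$ is $(C/\kappa)$-Lipschitz. Hence $\Phi_n$ is injective for large $n$.

**The directions.** For $k\le J$, (25) shows that $(\mathsf J^{-1}\mathbf e_k)_k$ equals $1$ if $k$ is odd and $c^\dagger_{k/2}$ if $k$ is even.

The vector $\mathbf d$ has its first $J-1$ entries equal to zero, and the derivative of $\Phi_J$ along it is one. The derivative of $m_j$ along $\mathbf d$ is
$$\mathbf d_{2L-2}\,(u^{-j}-u'^{-j})-j\,c\,u^{-j-1}\mathbf d_{2L-3}-j\,c'u'^{-j-1}\mathbf d_{2L-1}.$$
Substituting (11) shows that this vanishes for $j\in\mathcal I_r$. Thus $\mathsf J\mathbf d=\mathbf e_J$.

**The local inverse.** We have $|\partial_\theta\Phi_n(\theta)-\mathsf J|\le C(|\theta-\theta^\dagger|+1/\kappa)$. Choose a sufficiently small closed ball in $\Theta$ around $\theta^\dagger$, and then a sufficiently small $\delta_0$. For large $n$ and $|y|\le\delta_0$, the map
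$$\theta\mapsto\theta-\mathsf J^{-1}\big(\Phi_n(\theta)-\Phi_n(\theta^\dagger)-y\big)$$
sends the ball into itself and is $\frac12$-Lipschitz. Its fixed point $\theta_n[y]$ lies within $C|y|$ of $\theta^\dagger$. Using the derivative bound once more gives (23). ∎

## References

Aznagulov, M. (2026). The spectral cost of detecting nonequilibrium at finite temporal resolution. arXiv:2609.37205.

Ferretti, F., Chardès, V., Mora, T., Walczak, A.M., Giardina, I. (2020). Building general Langevin models from discrete datasets. *Phys. Rev. X* 10, 031018.

Flajolet, P. (1980). Combinatorial aspects of continued fractions. *Discrete Math.* 32, 125–161.

Genon-Catalot, V., Larédo, C. (2014). Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments. *Ann. Statist.* 42, 1145–1165.

Gloter, A. (2000). Discrete sampling of an integrated diffusion process and parameter estimation of the diffusion coefficient. *ESAIM Probab. Stat.* 4, 205–227.

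Goldman, G., Salman, Y., Yomdin, Y. (2018). Accuracy of noisy spike-train reconstruction: a singularity theory point of view. arXiv:1801.02177.

Gray, R.M. (2006). Toeplitz and circulant matrices: a review. *Found. Trends Commun. Inf. Theory* 2, 155–239.

Iguchi, Y., Beskos, A. (2023). Parameter inference for hypo-elliptic diffusions under a weak design condition. arXiv:2312.04444.

Iguchi, Y., Beskos, A., Graham, M.M. (2024). Parameter inference for degenerate diffusion processes. *Stochastic Process. Appl.* arXiv:2307.16485.

Katz, R., Batenkov, D., Giordano, G. (2025). Separation-free exponential fitting with structured noise, with applications to inverse problems in parabolic PDEs. arXiv:2512.14301.

Lang, Q., Lu, J. (2024). Learning memory kernels in generalized Langevin equations. arXiv:2402.11705.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 885–899.

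Ottobre, M., Pavliotis, G.A. (2011). Asymptotic analysis for the generalized Langevin equation. *Nonlinearity* 24, 1629–1653.

Pavliotis, G.A. (2014). *Stochastic Processes and Applications*. Springer.

Pavliotis, G.A., Reich, S., Zanoni, A. (2023). Filtered data based estimators for stochastic processes driven by colored noise. arXiv:2312.15975.

Rutishauser, H. (1954). Der Quotienten-Differenzen-Algorithmus. *Z. Angew. Math. Phys.* 5, 233–251.

Stieltjes, T.J. (1894). Recherches sur les fractions continues. *Ann. Fac. Sci. Toulouse* 8, J1–J122.

Tepper, L., Dalton, B., Netz, R.R. (2024). Accurate memory kernel extraction from discretized time-series data. *J. Chem. Theory Comput.* 20, 3061–3068.

van der Vaart, A.W., Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer.
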